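\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hT}{\widehat T_n}
\DeclareMathOperator{\spt}{spt}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\X{\mathcal X}
\def\Y{\mathcal Y}

\title{Universal Consistency of Extended Discrete Optimal Transport Maps\\ in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal matching between two samples can be extended to new observations through its dual variables. De Lara, Gonz\'alez-Sanz and Loubes proved that a smooth version of this extension is consistent in $\R^d$ when the source has a positive density on a convex set. We prove that it is strongly consistent in every separable Hilbert space and for every target distribution, with no condition on supports or moments. The only assumption on the source is the one needed for monotone couplings to be maps. With $n$ source points and $m$ target points, this universal consistency holds in infinite dimension if and only if $m/n$ stays bounded. Convergence takes place in measure, and in $L^p$ under moment conditions; we show that it need not be pointwise. We also obtain dimension-free risk bounds. As an application, transport-based counterfactual explanations can be estimated consistently for every measurable classifier.
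\end{abstract}

\textbf{Keywords:} Optimal Transport, Universal Consistency, Hilbert Spaces, Counterfactuals, Fairness.

\section{Introduction}

Optimal transport (OT) maps are used in machine learning to turn observations of one population into observations of another, for instance to repair biased data \citep{gordaliza} or to audit a classifier \citep{black}. What can be computed from two samples is a coupling between finitely many points. It has to be extended before it can be applied to a new input.

\citet{delara} proposed to use the cyclically monotone interpolation of \citet{hallin}. Their Theorem~1 states that, in $\R^d$, it converges almost everywhere to the OT map when the source has a positive density on a convex support. It adds uniform convergence for a continuous map and a compactly supported target. Related Glivenko--Cantelli theorems were obtained by \citet{ghosal}. \citet{segers} removed the density and convexity assumptions; his almost everywhere statement only needs the interior of the source support to have full mass. Rates of convergence in $\R^d$ are known for the nearest-neighbour extension \citep{manole,bala} and for the unsmoothed dual extension \citep{cazelles}.

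However, these results are finite-dimensional, whereas curves, signals and kernel features live in Hilbert spaces. In that setting, \citet{ghs} proved the existence of monotone transport maps. For boundedly supported targets they also proved uniqueness, and a stability theorem in which the values of the maps converge in the weak topology. Projection estimators with a bounded reference measure are studied in \citet{projection}. The obstacle to convergence in norm is that monotonicity no longer provides compactness. Nothing deterministic prevents a few atypical target points from attracting most of the new inputs.

In this paper, we overcome this obstacle with a distribution-free inequality, which limits the mass that any dual solution can send to a given set of target points. It yields strong consistency in norm in any separable Hilbert space and for any target, as soon as the target sample is at most a constant times larger than the source sample. We prove that this condition on the sample sizes, which has no counterpart in $\R^d$, is necessary. We also give finite-sample bounds in which the dimension does not appear, and extend the pointwise and uniform statements of \citet{delara} to arbitrary source supports. We then apply these results to counterfactual explanations.

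\section{Learning an OT map in a Hilbert space}\label{learning}

Let $H$ be a separable real Hilbert space, of finite or infinite dimension. We consider two unknown Borel probability measures $\mu_0$ and $\mu_1$ on $H$, with supports $\X_0$ and $\X_1$.

\subsection{Background in Optimal Transport}

A set $\Gamma\subset H\times H$ is \emph{cyclically monotone} if $\sum_{k=1}^N\ip{y_k}{x_{k+1}-x_k}\le0$ for all $(x_1,y_1),\dots,(x_N,y_N)\in\Gamma$, where $x_{N+1}=x_1$. Equivalently, $\Gamma$ lies in the graph of the subdifferential $\partial\varphi$ of a proper lower semicontinuous convex function \citep{rock66}. We write $\varphi^*$ for the convex conjugate.

\begin{defn}
The measure $\mu_0$ is \emph{regular} if every Lipschitz convex function on $H$ is Gateaux differentiable $\mu_0$-almost everywhere.
\end{defn}

A regular measure charges no affine hyperplane, as the functions $|\ip{\cdot}{v}-a|$ show. A \emph{Lipschitz hypersurface} is a set $\{w+g(w)v:w\in v^\perp\}$, with $v$ a unit vector and $g:v^\perp\to\R$ Lipschitz. Any measure vanishing on these sets is regular \citep{zajicek}. This covers absolutely continuous measures on $\R^d$. It also covers non-degenerate Gaussian measures on $H$: a line with direction close to $v$ meets the hypersurface at most once, and Fubini's theorem applies along such a direction spanned by finitely many eigenvectors of the covariance.

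\begin{prop}\label{unique}
Let $\mu_0$ be regular and $\mu_1$ arbitrary. Exactly one coupling $\pi$ of $\mu_0$ and $\mu_1$ has a cyclically monotone support, and $\pi=(I\times T)_\sharp\mu_0$ for a Borel map $T$. Couplings with cyclically monotone supports whose marginals converge weakly to $\mu_0$ and $\mu_1$ converge weakly to $\pi$.
\end{prop}

We call $T$ the OT map. It solves the quadratic Monge problem when the second moments are finite. Results of this kind are due to \citet{mccann} in $\R^d$, to \citet[Section~6.2]{ags} under moment conditions, and to \citet{ghs}. The last reference leaves uniqueness open for unbounded targets, so we give a proof.

\subsection{Interpolation from dual solutions}\label{interpolation}

Let $X_1,X_2,\ldots\sim\mu_0$ and $Y_1,Y_2,\ldots\sim\mu_1$ be independent. Denote by $\mu_0^n$ and $\mu_1^m$ the empirical measures of the first $n$ and $m$ observations, and by $\pi_{n,m}$ their optimal coupling for the quadratic cost. For regular $\mu_0$ it is almost surely unique (Lemma~\ref{lp}). When $m=n$ it is induced by a matching $T_n$.

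Let $\Y$ be the set of distinct values among $Y_1,\dots,Y_m$. To $\psi\in\R^\Y$ we associate a convex function and its cells,
\[
\tilde\varphi_\psi(x):=\max_{y\in\Y}\{\ip xy-\psi(y)\},\qquad
L_y(\psi):=\{x:\ip xy-\psi(y)=\tilde\varphi_\psi(x)\},
\]
and we set $L_B(\psi):=\bigcup_{y\in B\cap\Y}L_y(\psi)$ for $B\subset H$. We say that $\psi$ has \emph{margin} $\gamma\ge0$ if
\begin{equation}\label{margin}
\ip x{y-y'}\ge\psi(y)-\psi(y')+\gamma\qquad\text{for all }(x,y)\in\spt\pi_{n,m},\ y'\in\Y\setminus\{y\}.
\end{equation}
The vectors satisfying \eqref{margin} with $\gamma=0$ are the solutions of the dual linear program. They form a non-empty set $\Psi$.

\begin{defn}
A \emph{dual extension} is a Borel map $\hT:H\to H$ such that, for some $\psi$ with margin $\gamma\ge0$ and every $x\in H$, the point $\hT(x)$ lies in the convex hull of
\[
A(x):=\{y\in\Y:\ip xy-\psi(y)\ge\tilde\varphi_\psi(x)-\gamma\}.
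\]
It is \emph{unsmoothed} if $\gamma=0$. We always assume that $\psi$, $\gamma$ and $\hT$ depend measurably on the data.
\end{defn}

Unsmoothed extensions are the selections of $\partial\tilde\varphi_\psi$ studied by \citet{cazelles}. The smooth interpolation of \citet{hallin} and \citet{delara} is also a dual extension. Let $m=n$, so that a margin $\gamma>0$ is available by strict complementary slackness. Put $R=\max_{y\in\Y}\norm y$, take $\varepsilon>0$ with $2\varepsilon R^2\le\gamma$, and define\footnote{In \citet{delara}, $\gamma$ is the largest margin and $\varepsilon=\gamma/2$, which corresponds to the normalization $R\le1$. Rescaling is needed otherwise: if $\pm1$ is matched to $\pm R$ with $R>1$, that choice gives $\overline T_n(1)=1/R$.}
\[
\overline T_n:=\nabla\varphi_n,\qquad\varphi_n(x):=\inf_{z\in H}\Big\{\tilde\varphi_\psi(z)+\frac1{2\varepsilon}\norm{z-x}^2\Big\}.
\]
This map is continuous and cyclically monotone. Its value $\bar y=\overline T_n(x)$ is characterized by $\bar y\in\partial\tilde\varphi_\psi(x-\varepsilon\bar y)$, so \eqref{margin} gives $\overline T_n(X_i)=T_n(X_i)$. Moreover, $\bar y$ is a convex combination of points $y$ with $x-\varepsilon\bar y\in L_y(\psi)$. These points belong to $A(x)$, because $\varepsilon|\ip{\bar y}{y-y'}|\le\gamma$ for all $y'\in\Y$.

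\subsection{Consistency of the estimator}

We write $\norm\cdot_p$ for the norm of $L^p(\mu_0;H)$. Let $\rho_n$ be the expected squared $2$-Wasserstein distance between two independent $n$-point empirical measures of $\mu_1$. For $x\in H$, set
\[
\mathcal T(x):=\{y\in\X_1:\spt\pi\cup\{(x,y)\}\text{ is cyclically monotone}\}.
\]

\begin{thm}\label{main}
Let $\mu_0$ be regular and $\mu_1$ arbitrary. Let $m_n\to\infty$, and let $\hT$ be any dual extension built on $n$ and $m_n$ observations, for instance $\overline T_n$ when $m_n=n$.
\begin{enumerate}
\item Assume that $\sup_nm_n/n<\infty$. Then, for every $\eta>0$,
\[
\mu_0\big(\{x:\norm{\hT(x)-T(x)}>\eta\}\big)\xrightarrow[n\to\infty]{a.s.}0.
\]
If $\int\norm y^pd\mu_1<\infty$ for some $1\le p<\infty$, then $\E\norm{\hT-T}_p^p\to0$. If $\int\norm y^p\log(2+\norm y)d\mu_1<\infty$, then $\norm{\hT-T}_p\to0$ almost surely.

\item Assume that $m_n=n$, that $\mu_1$ has a finite second moment, and that $T$ is the $\beta$-Lipschitz gradient of an $\alpha$-strongly convex function on $H$. With $\kappa=\beta/\alpha$, for all $n\ge1$ and $1\le p<2$,
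\[
\E\norm{\hT-T}_p^p\le\frac4{2-p}(\kappa\rho_n)^{p/2},\qquad
\E\norm{\hT-T}_2^2\le5\log(4n)\,\kappa\rho_n.
\]

\item Assume that $\mu_0$ vanishes on Lipschitz hypersurfaces, and that $\dim H<\infty$ or $\X_1$ is compact. There is a deterministic set $G$ of full $\mu_0$-measure such that, almost surely, for every compact $C\subset G$,
\begin{equation}\label{uniform}
\sup_{x\in C}\norm{\hT(x)-T(x)}\xrightarrow[n\to\infty]{}0.
\end{equation}

\item If $\X_1$ is compact in point 3, one can take for $G$ the set where $\mathcal T(x)$ is a singleton, and for $T(x)$ its element. Then \eqref{uniform} holds for every weakly compact $C\subset G$. If in addition $\dim H<\infty$ and $\X_1$ is strictly convex, it holds for every closed $C\subset G$.
\end{enumerate}
\end{thm}

The first point rests on the following inequality. It plays the role that the lemma of \citet{stone} plays for nearest neighbours, with a constant that does not depend on the dimension.

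\begin{prop}\label{mass}
Suppose that $\mu_0$ charges no affine hyperplane. For a Borel set $B$, which may depend on $Y=(Y_1,\dots,Y_m)$, let
\[
M(B):=\sup_{\psi\in\Psi}\mu_0(L_B(\psi)),\qquad b:=n\mu_1^m(B)+\#(B\cap\Y).
\]
For every integer $s\ge1$,
\begin{equation}\label{moments}
\E[M(B)^s\mid X_1,Y]\le\frac{b(b+1)\cdots(b+s-1)}{n^s}.
\end{equation}
In particular, with probability at least $1-e^{-s}$,
\begin{equation}\label{tail}
M(B)\le e\Big(1+\frac mn\Big)\mu_1^m(B)+\frac{es}n.
\end{equation}
\end{prop}

For the second point, we bound the loss at a new observation by a reweighted loss on the sample.

\begin{prop}\label{swap}
Suppose also that $m=n$, and let $w(y):=M(\{y\})/\mu_1^n(\{y\})$ for $y\in\Y$. Then $\E[w(y)^s\mid X_1,Y]\le(s+1)!$ for every integer $s\ge1$. For every dual extension and every Borel $f\ge0$,
\[
\E\int\max_{y\in A(x)}f(x,y)\,d\mu_0(x)\le\E\,\frac1n\sum_{i=1}^nw\big(T_n(X_i)\big)f\big(X_i,T_n(X_i)\big).
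\]
\end{prop}

Both proofs insert test points in the transport problem and use exchangeability. This symmetry is the one that makes OT ranks distribution-free \citep{hallin,debsen}. \citet{ndiaye} inserts a test point in the assignment problem for conformal prediction, and computing moments through extra sample points is familiar from scenario optimization \citep{campi}. Here we also enlarge the capacities of the target points, which lets us control all dual solutions at once. All proofs are in the appendix.

\begin{rem}\label{comparison}
Regularity is necessary for Proposition~\ref{unique} to hold for all targets; see \citet{gigli} in finite dimension. Indeed, suppose that a Lipschitz convex $\phi$ is non-differentiable on a set of positive measure. Projecting the points of a countable dense set on $\partial\phi(x)$ gives Borel selections, two of which differ on a set of positive measure. The average of their couplings is cyclically monotone and is not induced by a map.

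Point 3 contains the first point of Theorem~1 in \citet{delara}, and it allows $\X_0$ to have an empty interior. The two other points of that theorem treat $T$ as a continuous gradient on all of $\R^d$, and in that case $G=\R^d$ in point 4 (Appendix~\ref{recover}).

For a compactly supported $\mu_1$ on $\R^d$ with $d\ge5$, one has $\rho_n=O(n^{-2/d})$ \citep{fg}. Point 2 then gives an $L^1$ error of order $n^{-1/d}$ without any bound on densities. For comparison, \citet{cazelles} obtain $n^{-1/(4d)}$ for a bounded source density, without smoothness of $T$.
\end{rem}

\subsection{Sharpness of the assumptions}

Point 3 puts no restriction on the sample sizes and gives pointwise convergence. Both features are lost in infinite dimension, even for a Gaussian source and a bounded target.

\begin{thm}\label{sharp}
Let $\dim H=\infty$.
\begin{enumerate}
\item Let $\mu_0$ be any non-degenerate Gaussian measure, and suppose that $\sup_nm_n/n=\infty$. There is a measure $\mu_1$ on the closed unit ball such that every sequence of dual extensions satisfies
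\[
\limsup_{n\to\infty}\E\,\mu_0\big(\{x:\norm{\hT(x)-T(x)}\ge1\}\big)\ge\tfrac12.
\]
\item Let $m_n=n$. There are a non-degenerate Gaussian $\mu_0$, a measure $\mu_1$ on the closed unit ball and a set $F$ with $\mu_0(F)=1/2$ such that every sequence of dual extensions satisfies, almost surely,
\[
\limsup_{n\to\infty}\norm{\hT(x)-T(x)}=1\qquad\text{for $\mu_0$-almost every }x\in F.
\]
\end{enumerate}
\end{thm}

Thus, in infinite dimension, dual extensions are consistent for all regular sources and all targets if and only if $m_n=O(n)$. A much larger target sample should be subsampled before the extension is computed.

\section{Applications}\label{applications}

We return to the fairness problems considered by \citet{delara}. The features $X$ now take values in $H$, the protected attribute $S$ is binary, and $\mu_s$ is the law of $X$ given $S=s$. Throughout this section $\mu_0$ is regular, $m_n\to\infty$ and $m_n=O(n)$.

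\subsection{Data repair for Fair learning}

A classifier $g:H\to\{0,1\}$ accepts both groups at the same rate if it is applied to $x$ in group $1$ and to $T(x)$ in group $0$. Convergence of $\hT$ does not by itself transfer this property to the estimated repair, since $g$ can be very discontinuous. Proposition~\ref{mass} fills this gap.

\begin{prop}\label{repair}
Let $g:H\to\{0,1\}$ be Borel. If the extensions $\hT$ are unsmoothed, then
\[
\mu_0\big(g\circ\hT\ne g\circ T\big)\xrightarrow[n\to\infty]{a.s.}0.
\]
The same holds for all dual extensions if $g$ is continuous $\mu_1$-almost everywhere.
\end{prop}

In particular, the estimated repair achieves statistical parity in the limit.

\subsection{Consistency of Counterfactual Explanations}

The Flip Test of \citet{black} audits a Borel classifier $h:H\times\{0,1\}\to\{0,1\}$. Its population version \citep{delara} involves the Flip Sets
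\[
F^+(h,T):=\{x:h(x,0)>h(T(x),1)\},\qquad F^-(h,T):=\{x:h(x,0)<h(T(x),1)\}.
\]
Set also $F^{\rm ref}(h,T):=H$. For $\star\in\{+,-,{\rm ref}\}$ and a direction $v\in H$, the Transparency Reports and Reference Vectors are
\begin{align*}
\Delta^\star_{\rm diff}(h,T)&:=\E_{\mu_0}[X-T(X)\mid X\in F^\star(h,T)],\\
\Delta^\star_{{\rm sign},v}(h,T)&:=\E_{\mu_0}[\operatorname{sign}\ip{X-T(X)}v\mid X\in F^\star(h,T)].
\end{align*}
Theorem~2 of \citet{delara} addresses their consistency in $\R^d$, for classifiers whose decision boundary is $\mu_1$-negligible. Neither restriction is needed for unsmoothed extensions.

\begin{thm}\label{flip}
Suppose that the extensions $\hT$ are unsmoothed, or that $h(\cdot,1)$ is continuous $\mu_1$-almost everywhere. Then
\[
\mu_0\big(F^\star(h,\hT)\,\triangle\,F^\star(h,T)\big)\xrightarrow[n\to\infty]{a.s.}0.
\]
Suppose further that $\mu_0(F^\star(h,T))>0$. If $\int\norm xd\mu_0$ and $\int\norm y\log(2+\norm y)d\mu_1$ are finite, then $\Delta^\star_{\rm diff}(h,\hT)\to\Delta^\star_{\rm diff}(h,T)$ in norm, almost surely. If $\ip{x-T(x)}v\ne0$ for $\mu_0$-almost every $x$, then $\Delta^\star_{{\rm sign},v}(h,\hT)\to\Delta^\star_{{\rm sign},v}(h,T)$ almost surely.
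\end{thm}

\section{Conclusion}

We showed that extending discrete optimal transport through its dual variables is consistent in any separable Hilbert space, for any regular source, any target and any choice of dual solution. In infinite dimension, the exact requirement is that the ratio of the target sample size to the source sample size stays bounded. These guarantees carry over to data repair and counterfactual explanations. We do not know whether the logarithm in the $L^2$ risk bound is necessary.

\appendix

\section{Proofs of Section \ref{learning}}

The probability space is assumed complete, so that suprema over $\Psi$ and events of the form $\{\exists\psi\in\Psi:\dots\}$ are measurable by projection. We use the following consequence of the portmanteau theorem:
\begin{equation}\label{supports}
\text{if $\nu_n\to\nu$ weakly, every point of $\spt\nu$ is a limit of points $z_n\in\spt\nu_n$.}
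\end{equation}
In particular, weak limits preserve cyclical monotonicity of the support.

\subsection{Intermediary results}

\begin{lem}\label{single}
If $\mu_0$ is regular and $\Gamma$ is cyclically monotone, then $\{y:(x,y)\in\Gamma\}$ has at most one element for $\mu_0$-almost every $x$.
\end{lem}

\begin{proof}
Let $\Gamma\subset\partial\varphi$ and $\varphi_r(x):=\sup_{\norm y\le r}\{\ip xy-\varphi^*(y)\}\le\varphi(x)$. For all large integers $r$, this function is finite, convex and $r$-Lipschitz. If $(x,y)\in\Gamma$ and $\norm y\le r$, then $y$ attains the supremum, so $y\in\partial\varphi_r(x)$. Outside a null set, all these subdifferentials are singletons.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{unique}]
Couplings with convergent marginals are tight. If their supports are cyclically monotone, so is the support of any limit point, by \eqref{supports}. Applying this to optimal couplings of finitely supported approximations gives existence. By Lemma~\ref{single}, the conditional laws of $y$ given $x$ are Dirac masses, which defines $T$. The convergence statement will follow from uniqueness.

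To prove uniqueness we truncate the potentials, in the spirit of \citet{st}. Let $\pi$ and $\pi'$ be couplings concentrated on $\partial\varphi$ and $\partial\phi$. Both functions are finite $\mu_0$-a.e., and both conjugates are finite $\mu_1$-a.e. Set $u=\arctan(\varphi-\phi)$ and $v=\arctan(\phi^*-\varphi^*)$. For $\pi$-a.e.\ $(x,y)$,
\[
\varphi(x)+\varphi^*(y)=\ip xy\le\phi(x)+\phi^*(y),
\]
that is, $u(x)\le v(y)$. Symmetrically, $u(x)\ge v(y)$ holds $\pi'$-a.e. Hence $\int u\,d\mu_0=\int v\,d\mu_1$, and the displayed inequality is an equality $\pi$-a.e. Both couplings are therefore concentrated on $\partial\phi$, and Lemma~\ref{single} gives $\pi=\pi'$.
\end{proof}

\begin{lem}\label{shift}
Let $\psi$ have margin $\gamma$, let $B\subset H$, and set $\psi_B:=\psi-\gamma\mathbf 1_B$. Then $\psi_B\in\Psi$ and
\[
\{x:A(x)\cap B\ne\emptyset\}\subset L_B(\psi_B).
\]
In particular, $\spt\pi_{n,m}\cup\{(x,y)\}$ is cyclically monotone whenever $y\in A(x)$.
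\end{lem}

\begin{proof}
Since $\psi_B(y)-\psi_B(y')\le\psi(y)-\psi(y')+\gamma$, condition \eqref{margin} gives $\psi_B\in\Psi$. If $y\in A(x)\cap B$ and $y'\in\Y\setminus B$, then
\[
\ip xy-\psi_B(y)\ge\tilde\varphi_\psi(x)\ge\ip x{y'}-\psi_B(y').
\]
So the maximum defining $\tilde\varphi_{\psi_B}(x)$ is attained in $B$. For $B=\{y\}$, the set in the last claim lies in $\partial\tilde\varphi_{\psi_B}$.
\end{proof}

\begin{lem}\label{lp}
Suppose that $\mu_0$ charges no affine hyperplane. Fix a finite set $\Y\subset H$ and capacities $a_y>0$ whose sum is an integer $N$. Consider the program
\begin{equation}\label{program}
\max_{\theta\ge0}\ \sum_{i\le N}\sum_{y\in\Y}\theta_{iy}\ip{X_i}y\qquad\text{s.t.}\quad\sum_y\theta_{iy}=1,\quad\sum_i\theta_{iy}=a_y.
\end{equation}
A feasible $\theta$ is optimal if and only if, for some $\psi$, $X_i\in L_y(\psi)$ whenever $\theta_{iy}>0$. The solution is almost surely unique.
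\end{lem}

\begin{proof}
The first claim is complementary slackness, and the same $\psi$ serves for all solutions. The difference of two distinct solutions has zero row and column sums. Its support thus contains a cycle $y_1,i_1,y_2,\dots,y_r,i_r,y_{r+1}=y_1$, with $r\ge2$, distinct $y_1,\dots,y_r$ and distinct $i_1,\dots,i_r$. Then $X_{i_l}\in L_{y_l}(\psi)\cap L_{y_{l+1}}(\psi)$ for each $l$, so $\sum_l\ip{X_{i_l}}{y_l-y_{l+1}}=0$. Given the other points, this confines $X_{i_1}$ to a hyperplane. There are finitely many cycles, so this happens with probability zero.
\end{proof}

We say that row $i$ has \emph{label} $\ell_i=y$ if $\theta_{iy}=1$ in the solution of \eqref{program}, and label $*$ if it is split. By uniqueness, permuting the points $X_i$ permutes their labels.

\begin{proof}[Proof of Proposition~\ref{mass}]
We condition on $X_1$ and $Y$ throughout. Write $a_y=n\mu_1^m(\{y\})$ and $t^{(s)}=t(t+1)\cdots(t+s-1)$. The matrix of $n\pi_{n,m}$ solves \eqref{program} with $N=n$. We use $X_{n+1},\dots,X_{n+s}$ as test points. For $\mathbf y=(y_1,\dots,y_s)\in(B\cap\Y)^s$, let
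\[
E_{\mathbf y}:=\{\exists\psi\in\Psi:X_{n+l}\in L_{y_l}(\psi)\text{ for all }l\le s\}.
\]
Given $X_1,\dots,X_n$, every $\psi\in\Psi$ satisfies $\mu_0(L_B(\psi))^s\le\sum_{\mathbf y}\P(E_{\mathbf y}\mid X_1,\dots,X_n)$. Therefore $\E M(B)^s\le\sum_{\mathbf y}\P(E_{\mathbf y})$.

Fix $\mathbf y$, and let $s_y$ be the number of occurrences of $y$ in it. Consider \eqref{program} with $N=n+s$ and capacities $a_y+s_y$. Append to $n\pi_{n,m}$ the $s$ rows that send $X_{n+l}$ entirely to $y_l$. This matrix is feasible, and on $E_{\mathbf y}$ it is optimal by Lemma~\ref{lp}. Hence $E_{\mathbf y}$ almost surely implies $(\ell_{n+1},\dots,\ell_{n+s})=\mathbf y$.

The labels $\ell_2,\dots,\ell_{n+s}$ are exchangeable, and $y$ occurs among them $N_y\le a_y+s_y$ times. Conditioning on these counts gives
\[
\P(E_{\mathbf y})\le\E\,\frac{\prod_yN_y(N_y-1)\cdots(N_y-s_y+1)}{(n+s-1)(n+s-2)\cdots n}\le\frac{\prod_y(a_y+1)^{(s_y)}}{n^s}.
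\]
Summing the last numerator over $y_s$, with $y_1,\dots,y_{s-1}$ fixed, gives $b+s-1$ times the numerator for $(y_1,\dots,y_{s-1})$. By induction its sum over all $\mathbf y$ is $b^{(s)}$, which proves \eqref{moments}. Finally, $b^{(s)}\le(b+s)^s$ and $b\le(n+m)\mu_1^m(B)$, so \eqref{tail} follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{swap}]
Condition on $Y$. The capacities $a_y=n\mu_1^n(\{y\})$ are now positive integers, and \eqref{moments} gives
\[
\E[w(y)^s\mid X_1,Y]\le\prod_{l=1}^s\frac{a_y+l}{a_y}\le(s+1)!.
\]

Fix $y\in\Y$ and let $C_y:=\bigcup_{\psi\in\Psi}L_y(\psi)$. By \eqref{margin}, the set $\{\psi\in\Psi:\psi(y)=0\}$ is compact and stable under pointwise maxima. It has a largest element, whose cell at $y$ contains all the others. Thus $\mu_0(C_y)=M(\{y\})$.

Consider \eqref{program} with $N=n+1$ and one extra unit of capacity at $y$. Its solution is a vertex of the transportation polytope, so no row is split. Appending or deleting the last row, Lemma~\ref{lp} shows that almost surely $X_{n+1}\in C_y$ if and only if $\ell_{n+1}=y$, and that in this case $\ell_i=T_n(X_i)$ for all $i\le n$. Exchanging $X_i$ and $X_{n+1}$ yields
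\[
\E\big[f(X_{n+1},y)\mathbf 1_{\{\ell_i=\ell_{n+1}=y\}}\big]=\E\big[f(X_i,y)\mathbf 1_{\{\ell_i=\ell_{n+1}=y\}}\big].
\]
Summing over $i\le n$, we get
\[
a_y\,\E\int_{C_y}f(x,y)\,d\mu_0(x)=\E\Big[\mu_0(C_y)\sum_{i:\,T_n(X_i)=y}f(X_i,y)\Big].
\]
Divide by $a_y$ and sum over $y$. The result follows because $\max_{y\in A(x)}f(x,y)\le\sum_yf(x,y)\mathbf 1_{C_y}(x)$ by Lemma~\ref{shift}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
We write $\pi_n=\pi_{n,m_n}$ and add an index $n$ to $\Psi$, $A$ and $M$. The empirical measures converge weakly almost surely, so $\pi_n\to\pi$ almost surely by Proposition~\ref{unique}. Steps 1 and 2 prove point 1, and the next three steps prove points 2 to 4.

\paragraph{Step 1: Convergence in measure.}
Let $\lambda=\sup_nm_n/n$, $c=e(1+\lambda)$ and $s_n=\lceil3\log(n+1)\rceil$. By \eqref{tail} with $s=s_n$, the Borel--Cantelli lemma and the law of large numbers, every fixed Borel set $B$ satisfies
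\begin{equation}\label{domination}
\limsup_nM_n(B)\le c\,\mu_1(B)\qquad\text{a.s.}
\end{equation}
Choose compact sets $K_j$ with $\mu_1(K_j^c)\le1/j$. Fix an outcome for which $\pi_n\to\pi$ and \eqref{domination} holds for all $K_j^c$.

Two distinct cells meet inside a hyperplane. The map $T_\psi$ equal to $y$ on $L_y(\psi)$ is thus well defined $\mu_0$-a.e. Take any $\psi_n\in\Psi_n$ and let $\pi_n'=(I\times T_{\psi_n})_\sharp\mu_0$. The second marginal of $\pi_n'$ is finitely supported and gives mass at most $M_n(K_j^c)$ to $K_j^c$. Hence $(\pi_n')$ is tight. Let $\pi'$ be a limit point. The support of $(\pi_n+\pi_n')/2$ lies in $\partial\tilde\varphi_{\psi_n}$, so the support of $(\pi+\pi')/2$ is cyclically monotone. Both $\pi$ and $\pi'$ have first marginal $\mu_0$, and Lemma~\ref{single} gives $\pi'=\pi$. Thus $\pi_n'\to\pi$.

For $\delta>0$, take a continuous $g:H\to H$ with $\int1\wedge\norm{g-T}\,d\mu_0\le\delta$. Then
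\[
\limsup_n\int1\wedge\norm{T_{\psi_n}-T}\,d\mu_0\le\lim_n\int1\wedge\norm{y-g(x)}\,d\pi_n'(x,y)+\delta\le2\delta.
\]
Since $\delta$ and the sequence $(\psi_n)$ are arbitrary,
\begin{equation}\label{allduals}
\sup_{\psi\in\Psi_n}\mu_0(\norm{T_\psi-T}>\eta)\to0\qquad\text{for every }\eta>0.
\end{equation}

Now let $\hT$ be built from $(\psi,\gamma)$. Cover $K_j$ by balls $B_1,\dots,B_r$ of radius $\eta$. If $\norm{\hT(x)-T(x)}>3\eta$, some $y\in A_n(x)$ satisfies $\norm{y-T(x)}>3\eta$. By Lemma~\ref{shift}, the points $x$ for which $A_n(x)$ meets $K_j^c$ have mass at most $M_n(K_j^c)$. For the others, $y$ lies in some $B_l$. Outside a null set, the same lemma gives $T_{\psi_{B_l}}(x)\in B_l$, whence $\norm{T_{\psi_{B_l}}(x)-T(x)}>\eta$. Consequently
\[
\mu_0(\norm{\hT-T}>3\eta)\le M_n(K_j^c)+r\sup_{\psi'\in\Psi_n}\mu_0(\norm{T_{\psi'}-T}>\eta).
\]
By \eqref{domination} and \eqref{allduals}, the upper limit is at most $c/j$, and $j$ is arbitrary.

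\paragraph{Step 2: Convergence in $L^p$.}
Let $B_t=\{y:\norm y^p>t\}$. If $\norm{\hT(x)}^p>t$, then $A_n(x)$ meets $B_t$. Lemma~\ref{shift} gives, for $u>0$,
\[
U_n(u):=\int(\norm{\hT}^p-u)_+\,d\mu_0\le\int_u^\infty M_n(B_t)\,dt.
\]
By \eqref{moments} with $s=1$, $\E U_n(u)\le(1+\lambda)\int(\norm y^p-u)_+d\mu_1$. If $\mu_1$ has a finite $p$-th moment, the functions $\norm{\hT}^p$ are therefore uniformly integrable under $\P\otimes\mu_0$. Step 1 and Vitali's theorem give $\E\norm{\hT-T}_p^p\to0$.

For the almost sure statement, note that $B_t\cap\Y$ takes at most $m_n\le\lambda n$ non-empty values as $t$ varies. Apply \eqref{tail} with $s=s_n$ to each of them. Since $\sum_nne^{-s_n}<\infty$, and since $M_n(B_t)=0$ when $B_t\cap\Y$ is empty, almost surely for all large $n$ and all $u$,
\[
U_n(u)\le c\int(\norm y^p-u)_+\,d\mu_1^{m_n}+\frac{es_n}n\max_{j\le\lambda n}\norm{Y_j}^p.
\]
The logarithmic moment condition implies $\sum_{j\ge2}\P(\norm{Y_j}^p>\delta j/\log j)<\infty$ for all $\delta>0$. So the maximum is almost surely $o(n/\log n)$. By the law of large numbers, $\lim_{u\to\infty}\limsup_nU_n(u)=0$ almost surely, and Vitali's theorem applies under $\mu_0$.

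\paragraph{Step 3: Finite-sample bounds.}
The in-sample error is bounded as in \citet{manole} and \citet{bala}. Write $T=\nabla\varphi$ and $D(x,y)=\varphi(x)+\varphi^*(y)-\ip xy$. Inserting the quadratic upper and lower bounds for $\varphi$ around $x$ in the definition of $\varphi^*$ gives
\[
\frac1{2\beta}\norm{y-T(x)}^2\le D(x,y)\le\frac1{2\alpha}\norm{y-T(x)}^2.
\]
The matching $T_n$ is also optimal for the cost $D$. With $d_i=\norm{T_n(X_i)-T(X_i)}$, this yields
\[
Q:=\frac1n\sum_id_i^2\le\kappa\,W_2^2(T_\sharp\mu_0^n,\mu_1^n),\qquad\text{so}\qquad\E Q\le\kappa\rho_n.
\]
Let $w_i=w(T_n(X_i))$. By convexity and Proposition~\ref{swap} with $f(x,y)=\norm{y-T(x)}^p$,
\begin{equation}\label{weighted}
\E\norm{\hT-T}_p^p\le\E\,\frac1n\sum_iw_id_i^p.
\end{equation}

For $p<2$, take $s=\lceil2/(2-p)\rceil$, so that $ps/(s-1)\le2$ and $s+1\le4/(2-p)$. The average $\frac1n\sum_iw_i^s=\sum_y\mu_1^n(\{y\})w(y)^s$ has expectation at most $(s+1)!\le(s+1)^s$. By H\"older's inequality, \eqref{weighted} is at most $(s+1)(\E Q)^{p/2}$, which is the first bound.

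For $p=2$, let $w^*=\max_yw(y)$ and $t>0$. Then \eqref{weighted} is at most $t\,\E Q+\E[(w^*-t)_+Q]$. The moment bounds give $\E[e^{w(y)/2}\mid X_1,Y]\le\sum_{s\ge0}(s+1)2^{-s}=4$, hence
\[
\E[(w^*-t)_+\mid X_1,Y]\le8ne^{-t/2}.
\]
Let $z=\E Y_1$ and $V=\E\norm{Y_1-z}^2$. We have $Q\le\frac2n\sum_i(\norm{Y_i-z}^2+\norm{T(X_i)-z}^2)$, and $w^*$ is symmetric in $X_1,\dots,X_n$. Therefore $\E[(w^*-t)_+Q]\le32nVe^{-t/2}$. The distance $W_2$ dominates the distance between means, so $\rho_n\ge2V/n$. With $t=4\log(4n)$, we obtain
\[
\E\norm{\hT-T}_2^2\le4\log(4n)\kappa\rho_n+\rho_n\le5\log(4n)\kappa\rho_n.
\]

\paragraph{Step 4: Uniform convergence on a set of full measure.}
We use a cone argument as in \citet{zajicek}. Let $\Gamma=\spt\pi$. Let $U$ range over a countable base of $H$, and $v$ over a countable dense set of unit vectors. Define
\[
P_U:=\{x:\exists y\in U,\ (x,y)\in\Gamma\},\qquad
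N_{U,v}:=\big\{x\in P_U:\ip{x'-x}v\le\tfrac12\norm{x'-x}\ \ \forall x'\in P_U\big\}.
\]
Any two points of $N_{U,v}$ satisfy $|\ip{x'-x}v|\le\frac12\norm{x'-x}$. So $N_{U,v}$ is a Lipschitz graph over a subset of $v^\perp$, and it extends to a Lipschitz hypersurface. Let $G_0$ be the set of points $x$ outside all $N_{U,v}$ such that $(x,T(x))\in\Gamma$. It has full measure. Choosing a small $U\ni T(x)$ and approximating $v$ within $1/6$, we see that for $x\in G_0$, any unit vector $v$ and any $\delta>0$,
\begin{equation}\label{cone}
\exists(x',y')\in\Gamma:\qquad\norm{y'-T(x)}<\delta,\qquad\ip{x'-x}v>\tfrac13\norm{x'-x}.
\end{equation}

Fix an outcome with $\pi_n\to\pi$. Call a sequence or subsequence $(x_n,y_n)$ \emph{compatible} if $y_n\in A_n(x_n)$ for all $n$, or if $y_n\in\mathcal T(x_n)$ for all $n$. Set $\Gamma_n=\spt\pi_n$ in the first case and $\Gamma_n=\Gamma$ in the second. In both cases $y_n\in\X_1$, the set $\Gamma_n\cup\{(x_n,y_n)\}$ is cyclically monotone (Lemma~\ref{shift}), and each point of $\Gamma$ is a limit of points of $\Gamma_n$.

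We claim that if $(x_n,y_n)$ is compatible and $x_n\to x\in G_0$, then $y_n\to T(x)$. Otherwise, along a subsequence, $t_n=\norm{y_n-T(x)}\ge t>0$. Since $\dim H<\infty$ or $\X_1$ is compact, we may assume that $v_n=(y_n-T(x))/t_n$ converges to a unit vector $v$. Take $(x',y')$ from \eqref{cone} with $\delta=t/3$, and $(x_n',y_n')\in\Gamma_n$ converging to it. Monotonicity, $\ip{x_n'-x_n}{y_n'-y_n}\ge0$, implies
\[
\ip{x_n'-x_n}{v_n}\le t^{-1}\norm{y_n'-T(x)}\,\norm{x_n'-x_n}.
\]
In the limit $\ip{x'-x}v\le\frac13\norm{x'-x}$, which contradicts \eqref{cone}.

Let $C\subset G_0$ be compact. If \eqref{uniform} failed, there would be a subsequence with $x_n\in C$, $x_n\to x\in C$ and $y_n\in A_n(x_n)$ such that $\norm{y_n-T(x_n)}$ stays away from zero. Both $(x_n,y_n)$ and $(x_n,T(x_n))$ are compatible, so this contradicts the claim. Point 3 holds with $G=G_0$.

\paragraph{Step 5: Compact targets.}
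Let $\X_1$ be compact and $G$ be as in point 4. The claim of Step 4, applied to constant sequences, gives $\mathcal T(x)=\{T(x)\}$ on $G_0$. Hence $G_0\subset G$.

Let $(x_n,y_n)$ be compatible, with $x_n\to x\in G$ weakly. If $y$ is a norm limit point of $(y_n)$, then $\ip{x_n}{y_n}\to\ip xy$ along the corresponding subsequence. The cyclical monotonicity inequalities pass to the limit, so $y\in\mathcal T(x)$. By compactness, $y_n\to T(x)$. The argument ending Step 4 now applies to weakly compact subsets of $G$.

Finally, let $\dim H<\infty$, $\X_1$ be strictly convex and $C\subset G$ be closed. It remains to treat sequences $x_n\in C$ with $\norm{x_n}\to\infty$ and $x_n/\norm{x_n}\to u$. Let $(x_n,y_n)$ be compatible and $y$ be a limit point of $(y_n)$. Dividing the monotonicity inequality by $\norm{x_n}$ gives $\ip u{y-y'}\ge0$ for all $(x',y')\in\Gamma$. These points $y'$ are dense in $\X_1$, so $y$ is the unique maximizer of $\ip u\cdot$ on $\X_1$. This applies both to $y_n\in A_n(x_n)$ and to $T(x_n)$, whose difference thus tends to zero. This last argument is the one of \citet{hallin} and \citet{delara}.
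\end{proof}

\subsection{Proof of Theorem \ref{sharp}}

\begin{proof}
Let $(e_k)_{k\ge1}$ be an orthonormal basis of eigenvectors of the covariance of $\mu_0$. The coordinates in this basis are independent and atomless. In both parts, $\mu_1$ gives mass $1/2$ to $0$ and the rest to the vectors $e_k$. The set $F=\{T=0\}$ then has mass $1/2$. Let $Z\sim\mu_0$ be independent of the data, and define
\[
E_{k,n}:=\Big\{\ip Z{e_k}>\max_{i\le n}\ip{X_i}{e_k}\Big\}.
\]
This event has probability $1/(n+1)$. Events with distinct indices $k$ are independent of each other and of the $Y_j$.

Suppose that $E_{k,n}$ occurs and $0,e_k\in\Y$. For every $\psi\in\Psi$ some $X_i$ lies in $L_{e_k}(\psi)$, so
\[
\ip Z{e_k}-\psi(e_k)>\ip{X_i}{e_k}-\psi(e_k)\ge-\psi(0).
\]
Thus $Z\notin L_0(\psi)$. By Lemma~\ref{shift}, and trivially when $0\notin\Y$,
\begin{equation}\label{notzero}
e_k\in\Y\text{ and }E_{k,n}\text{ occurs}\quad\Longrightarrow\quad0\notin A_n(Z).
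\end{equation}

\paragraph{Point 1.}
Choose increasing $n_j$ with $m_{n_j}\ge4^jn_j$, and disjoint index sets $I_j$ of size $jm_{n_j}^2$. Spread the mass $2^{-j-1}$ uniformly on $\{e_k:k\in I_j\}$, for $j\ge1$.

Take $n=n_j$. The number of target observations in block $j$ is binomial with mean at least $2^{j-1}n$. They are all distinct with probability at least $1-1/j$. So, with probability tending to one, $\Y$ contains at least $2^{j-2}n$ of the vectors $e_k$. Given such a set $\Y$, none of the corresponding events $E_{k,n}$ occurs with probability at most $\exp(-2^{j-3})$.

Moreover $\#\Y>n$ for $j\ge3$. Some $X_i$ is then split, and \eqref{margin} forces $\gamma=0$, so that $A_n(Z)$ is almost surely a singleton. By \eqref{notzero}, $\P(\norm{\widehat T_{n_j}(Z)}=1)\to1$. Since $\P(T(Z)=0)=1/2$, the claim follows.

\paragraph{Point 2.}
Let $\mu_0$ be centered, with standard deviation $\sigma_k=e^{-k^2}$ along $e_k$. Let $q_k=\mu_1(\{e_k\})$ be proportional to $1/(k\log^2(k+1))$. Denote by $\tau_k$ the first index $j$ with $Y_j=e_k$, and set $D_n=\#\{k:\tau_k\le n\}$. Since $q_k\le1/k$,
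\[
\E D_n\ge\sum_{k\ge n}\big(1-(1-q_k)^n\big)\ge\frac n2\sum_{k\ge n}q_k\ge\frac{c_0n}{\log(n+1)}
\]
for some $c_0>0$. The events $\{\tau_k\le n\}$ are pairwise negatively correlated, so $\operatorname{Var}D_n\le\E D_n$. Chebyshev's inequality along powers of two and the monotonicity of $D_n$ give $\liminf_nD_n\log(n)/n>0$ almost surely. Hence
\[
\sum_k\frac1{\tau_k+1}=\sum_n\frac{D_n}{(n+1)(n+2)}=\infty\qquad\text{a.s.}
\]
Condition on the whole sequence $(Y_j)$. By the second Borel--Cantelli lemma, infinitely many events $E_{k,\tau_k}$ occur. By \eqref{notzero}, $0\notin A_{\tau_k}(Z)$ for infinitely many $k$.

It remains to rule out averaging between several basis vectors. Let $n=\tau_k$, with $k\ge2$ large enough that $0\in\Y$. Let $J\ge k$ be the largest index with $e_J\in\Y$. Adding the inequalities \eqref{margin} for a point matched to $e_J$ and a point matched to $0$ gives $2\gamma\le\sum_{i\le n}|\ip{X_i}{e_J}|$. So $\gamma$ has conditional mean at most $n\sigma_J$.

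If $e_l,e_{l'}\in A_n(Z)$ with $l<l'\le J$, then $\ip Z{e_l-e_{l'}}$ lies in an interval of length $2\gamma$ determined by the data. Given the data, this has probability at most $\gamma/\sigma_{J-1}$. The conditional probability that $A_n(Z)$ contains two basis vectors is therefore at most
\[
nJ^2\sigma_J/\sigma_{J-1}=\tau_kJ^2e^{1-2J}\le\tau_kk^2e^{1-2k}.
\]
This is almost surely summable in $k$, because $\E\tau_k=1/q_k$. Hence, almost surely, $A_{\tau_k}(Z)$ consists of a single basis vector for infinitely many $k$, and $\limsup_n\norm{\hT(Z)}=1$. Fubini's theorem concludes the proof.
\end{proof}

\subsection{Complement to Remark \ref{comparison}}\label{recover}

Let $H=\R^d$, let $\mu_0$ have a positive density on the interior of its convex support, and let $\X_1$ be compact. \citet{delara} define $T=\nabla\varphi$ outside $\X_0$ through a potential satisfying $\varphi(x)=\max_{y\in\X_1}\{\ip xy-\varphi^*(y)\}$. Suppose that $\varphi$ is differentiable everywhere. We check that $\mathcal T(x)=\{\nabla\varphi(x)\}$ for all $x$.

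The range of $\nabla\varphi$ is a dense subset of $\X_1$. So $\X_1$ is the closure of the domain of $\varphi^*$, and it is convex. Clearly $\nabla\varphi(x)\in\mathcal T(x)$. Conversely, let $y\in\mathcal T(x)$ and take $\phi$ with $\spt\pi\cup\{(x,y)\}\subset\partial\phi$. The gradients of $\phi$ and $\varphi$ agree almost everywhere in the interior of $\X_0$, so $\phi=\varphi$ there after adding a constant. Then $\phi^*=\varphi^*$ holds $\mu_1$-a.e., hence on a dense subset of $\X_1$. By convexity and lower semicontinuity, it holds on all of $\X_1$. Thus $y$ maximizes $\ip x\cdot-\varphi^*$ on $\X_1$, and $y=\nabla\varphi(x)$.

\section{Proofs of Section \ref{applications}}

\begin{proof}[Proof of Proposition~\ref{repair}]
If $g$ is continuous $\mu_1$-a.e., the result follows from point 1 of Theorem~\ref{main} and the continuous mapping theorem, since $T_\sharp\mu_0=\mu_1$.

Now let $g$ be Borel and $\hT$ unsmoothed. By the theorems of Lusin and Tietze, there are compact sets $K_j$ with $\mu_1(K_j^c)\le1/j$ and continuous functions $g_j:H\to\R$ equal to $g$ on $K_j$. Since $\hT=T_\psi$ almost everywhere for some $\psi\in\Psi_n$,
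\[
\mu_0(g\circ\hT\ne g\circ T)\le M_n(K_j^c)+\mu_1(K_j^c)+\mu_0\big(|g_j\circ\hT-g_j\circ T|\ge1\big).
\]
The last term tends to zero almost surely by Theorem~\ref{main}. By \eqref{domination}, the upper limit is almost surely at most $(c+1)/j$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{flip}]
Write $F_n=F^\star(h,\hT)$, $F=F^\star(h,T)$ and $g=h(\cdot,1)$. Then $F_n\triangle F\subset\{g\circ\hT\ne g\circ T\}$, and Proposition~\ref{repair} gives the first claim. In particular, the denominators $\mu_0(F_n)$ converge to $\mu_0(F)$. For the mean difference,
\[
\Big\|\int_{F_n}(x-\hT(x))\,d\mu_0-\int_F(x-T(x))\,d\mu_0\Big\|\le\norm{\hT-T}_1+\int_{F_n\triangle F}\norm{x-T(x)}\,d\mu_0.
\]
Almost surely, the first term vanishes in the limit by Theorem~\ref{main} with $p=1$, and the second by integrability. For the mean sign, the function $\operatorname{sign}$ is continuous at $\ip{x-T(x)}v$ for almost every $x$. Hence, almost surely, $\mathbf 1_{F_n}(x)\operatorname{sign}\ip{x-\hT(x)}v$ converges in $\mu_0$-measure to $\mathbf 1_F(x)\operatorname{sign}\ip{x-T(x)}v$. These functions are bounded by one, so their integrals converge.
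\end{proof}

\end{document}
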